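# Sensitivity Analysis with Three or More Doses: A Fourth-Root Law for the Worst-Case Confounder and the Limits of Exact Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity analysis of an observational study reports the largest $p$-value that an unmeasured confounder could produce. When the confounder distinguishes only two groups of treatment levels, the worst case for any test of increasing trend lies among $N+1$ binary confounders, where $N$ is the sample size. Chiu and Kang (2025) conjectured that a fundamental obstacle appears beyond this setting. We determine what replaces the $N+1$ candidates in Rosenbaum's dose model. For arbitrary doses and outcomes, a single set of $\exp\{O(N^{1/4})\}$ confounders, each taking $O(N^{1/4})$ values, approximates the worst-case $p$-value of every arrangement-increasing test to any fixed accuracy. Both orders are sharp as soon as there are three distinct doses. With three doses it is also NP-hard to distinguish a worst-case $p$-value below $0.01$ from one above $0.99$. Under the randomized exponential time hypothesis, the time needed is $\exp(N^{1/4+o(1)})$. Finally, for tables of fixed dimensions with at least three outcome levels, we classify all semialgebraic sensitivity models. Exact inference takes polynomial time if the convex hull of the permitted treatment probabilities is a polytope, and is NP-hard otherwise.

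## 1 Introduction

### 1.1 Motivation: The Worst-Case Confounder When Treatment Has Several Doses

The worst-case $p$-value is a maximum over one unobserved number $u_s\in[0,1]$ for each of $N$ subjects. Exact sensitivity analysis depends on theorems that reduce this maximum to a short list of candidates.

For a binary treatment, Rosenbaum and Krieger (1990) showed that $N+1$ candidates suffice. Each sets $u_s=0$ below some point in the ordering of the outcomes and $u_s=1$ above it. Chiu and Kang (2025) extended this to ordinal tests in $I\times J$ contingency tables under a generic bias model, in which the coefficient of the confounder takes two values across the treatment levels. They also showed that at most $N^J$ candidates suffice for an arbitrary function of the table.

The standard model for ordered treatments lets the coefficient vary with the dose (Rosenbaum, 1989; Gastwirth, Krieger and Rosenbaum, 1998). Zhang, Small and Heng (2024) found its worst case for binary outcomes. For other outcomes, they and Chiu and Kang gave numerical examples in which the maximizer is not binary, and Zhang and Heng (2024) developed a conservative large-sample bound.

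Zhang, Small and Heng also describe the problem as NP-hard, having expressed its large-sample version as a signomial program. The hardness of that general class does not by itself settle the instances that arise here, or the cost of approximating them. Chiu and Kang close their paper with the informal conjecture that the failure of their theory in the dose model reflects a fundamental limitation.

Several questions are therefore open. Do fractional confounders change the $p$-value appreciably? How complicated must the worst case be? Could some other short list, or some other algorithm, replace the $N+1$ candidates?

### 1.2 Our Contributions: A Sharp Candidate Set and Matching Hardness Results

Our main result is that the problem has the scale $N^{1/4}$. The table summarizes it for arrangement-increasing tests, a fixed additive accuracy, and an unrestricted number of outcome levels.

| | Two distinct doses (known) | Three or more (this paper) |
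|---|---|---|
| Values the confounder must take | $2$ | $\Theta(N^{1/4})$ |
| Number of candidates | at most $N+1$ | $\exp\{\Theta(N^{1/4})\}$ |
| Time, for fixed $I$ | polynomial | $\exp(N^{1/4+o(1)})$ |

The first two rows are unconditional (Theorems 1 and 2). The lower bound in the last row assumes the randomized exponential time hypothesis (Theorem 3). The upper bounds in the first two rows hold for every sample size, with no condition on the margins, so they cover sparse tables and continuous doses.

Our second result concerns exact computation when $I$ and $J$ are fixed. Theorem 4 shows that the counting argument of Chiu and Kang, suitably generalized, covers every tractable semialgebraic model unless $\mathrm P=\mathrm{NP}$. In particular, exact inference in the dose model is NP-hard for $3\times3$ tables. Theorems 2–4 give three precise forms of their conjecture.

## 2 Setup

### 2.1 Notation

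Subject $s\in\{1,\dots,N\}$ has treatment $Z_s\in\{1,\dots,I\}$ and outcome $r_s\in\{1,\dots,J\}$. We work under Fisher's sharp null hypothesis, so the outcomes are fixed, and we label the subjects so that $r_1\le\dots\le r_N$. The cell counts are $N_{ij}$. The set of assignments with treatment margins $N_{1\cdot},\dots,N_{I\cdot}$ is $\mathcal Z$. Either of $I$ and $J$ may be as large as $N$.

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

### 2.2 Review: Monotone and Ordinal Test Statistics

**Definition 1 (Monotone Test Statistic).** A function $T$ on $\mathcal Z$ is *monotone*, or arrangement-increasing, if exchanging $z_a$ and $z_b$ never decreases $T$ when $a<b$ and $z_a>z_b$.

**Definition 2 (Ordinal Test Statistic).** A statistic is *ordinal* if it equals $\sum_{i,j}w_iv_jN_{ij}$ for nondecreasing scores $w$ and $v$.

Ordinal statistics are monotone. So are the Jonckheere–Terpstra statistic and all maxima and minima of monotone statistics.

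### 2.3 Model for Sensitivity Analysis

Scale the doses so that $0\le\phi_1\le\dots\le\phi_I\le1$, and write $\phi(i)=\phi_i$. Let $\Gamma=e^\gamma>1$. Conditional on the margins, the dose model gives
$$
\mathbb P_{\mathbf u}(\mathbf Z=\mathbf z)\ \propto\ \exp\Big\{\gamma\sum_s\phi(z_s)u_s\Big\},\qquad \mathbf z\in\mathcal Z,\quad \mathbf u\in[0,1]^N. \tag{1}
$$
The generic bias model is the case $\phi_i\in\{0,1\}$. The worst-case $p$-value is
$$
\overline p=\max_{\mathbf u\in[0,1]^N}\mathbb P_{\mathbf u}(T\ge T_{\rm obs}).
$$

Call $\mathbf u$ *sorted* if $u_1\le\dots\le u_N$. Sorting $\mathbf u$ never decreases the expectation of a monotone statistic (Hollander, Proschan and Sethuraman, 1977). To see this, let $a<b$ and $u_a>u_b$, and pair each assignment with its exchange at $a,b$. Exchanging $u_a$ and $u_b$ swaps the two weights in each pair, and gives the larger weight to the assignment with $z_a\le z_b$.

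Our lower bounds use the following condition.

**Condition 1.** The number $I$, the doses and $\Gamma$ are fixed. At least three doses are distinct, and $N_{i\cdot}\ge m_0N$ for all $i$ and a fixed $m_0>0$.

## 3 Sensitivity Analysis under the Dose Model

### 3.1 Approximating the Worst-Case Null Distribution

**Theorem 1 (A Candidate Set for All Monotone Tests).** There is a constant $C$, depending only on $\Gamma$, with the following property. For every $N$ and $\varepsilon\in(0,1)$ there is a set $\mathcal U$ of sorted vectors, depending only on $N$, $\Gamma$ and $\varepsilon$, such that:

(i) $\log|\mathcal U|\le CN^{1/4}/\sqrt\varepsilon$;

(ii) each member of $\mathcal U$ takes at most $CN^{1/4}/\sqrt\varepsilon$ distinct values;

(iii) for every $\mathbf u\in[0,1]^N$, some $\mathbf u'\in\mathcal U$ satisfies
$$
\mathbb P_{\mathbf u}(T\ge T_{\rm obs})\le\mathbb P_{\mathbf u'}(T\ge T_{\rm obs})+\varepsilon
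$$
simultaneously for all doses, margins, monotone statistics $T$ and values $T_{\rm obs}$.

The proof is in Appendix A. By (iii), the maximum over $\mathcal U$, plus $\varepsilon$, is a valid finite-sample $p$-value that exceeds $\overline p$ by at most $\varepsilon$.

The vectors $\mathbf u$ and $\mathbf u'$ can differ by order $N^{-1/4}$ in most coordinates, which is enough to make their distributions nearly singular. The theorem holds because a monotone test responds only to the partial sums of $\mathbf u$. For sorted $\mathbf u$ these form a convex function, and a convex function can be approximated with few linear pieces.

### 3.2 Sharpness of the Fourth Root

**Theorem 2 (Lower Bounds for Ordinal Tests).** Assume Condition 1 and fix $\beta\in(0,1/2)$. There are constants $c>0$, $J_0$ and $N_0$ such that the following hold for $N\ge N_0$.

(i) Suppose there are $J\ge J_0$ outcome levels of equal size. Let $\mathcal U\subset[0,1]^N$ satisfy $\log|\mathcal U|\le c\min(J,N^{1/4})$. Then there are an ordinal statistic with $w=\phi$ and a value $T_{\rm obs}$ for which
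$$
\overline p\ge1-\beta,\qquad\text{but}\qquad \mathbb P_{\mathbf u}(T\ge T_{\rm obs})\le\beta\quad\text{for all }\mathbf u\in\mathcal U. \tag{2}
$$

(ii) Suppose the outcomes are distinct, and let $T=\sum_s s\,\phi(Z_s)$ be the rank test for trend. Then (2) holds for some $T_{\rm obs}$ when $\mathcal U$ is the set of all confounders with at most $cN^{1/4}$ distinct values.

The proof is in Appendix B. Part (i) concerns lists that, like the $N+1$ candidates, are chosen without reference to the outcome scores. Part (ii) concerns one familiar test. It shows that a search over all $2^N$ binary confounders can report a $p$-value near zero when the correct value is near one. This happens at every $\Gamma>1$.

The exponent has a short explanation. With three doses, a positive fraction of the coordinates of the worst-case confounder lie strictly inside $[0,1]$. Restricting them to $k$ values lowers the mean of the statistic by order $N/k^2$, for bounded scores. The standard deviation is of order $\sqrt N$.

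### 3.3 Computation of the Worst-Case P-Value

An algorithm need not search a fixed list, so Theorem 2 alone does not bound running times. Below, margins are encoded in unary, as they are in a data file with one line per subject. The *randomized exponential time hypothesis* states that no randomized algorithm decides 3-SAT with $n$ variables in time $2^{o(n)}$; see Impagliazzo and Paturi (2001).

**Theorem 3 (Complexity of Approximation).** Fix $I$, a rational $\Gamma>1$, rational doses of which at least three are distinct, and $\beta\in(0,1/2)$. Let $J$ be part of the input.

(i) It is NP-hard to distinguish $\overline p\le\beta$ from $\overline p\ge1-\beta$. This holds for monotone statistics of the form $\min_k\max(T_{k1},T_{k2},T_{k3})$, where each $T_{kl}$ is an ordinal statistic minus a constant.

(ii) For monotone statistics computable in polynomial time, a randomized algorithm approximates $\overline p$ within $\beta$ in time $\exp\{O(N^{1/4}\log N)\}$.

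(iii) Under the randomized exponential time hypothesis, no randomized algorithm does so in time $\exp\{o(N^{1/4})\}$.

The proof is in Appendix C. With two distinct doses, the same inputs are handled in polynomial time by simulating from the $N+1$ candidates.

## 4 Extensions

### 4.1 $I\times J\times K$ Contingency Tables

**Corollary 1 (Stratified Tests).** Suppose there are $K$ independent strata, of sizes $N_1,\dots,N_K$, and $T$ is monotone in the assignments of each stratum. A fixed set of at most $\exp\{C\sqrt{K/\varepsilon}\sum_kN_k^{1/4}\}$ confounders approximates $\overline p$ within $\varepsilon$.

To prove this, apply Theorem 1 with error $\varepsilon/K$ to one stratum at a time, conditioning on the others. The replacement $\mathbf u'$ does not depend on the conditioning, because (iii) holds for all monotone statistics at once.

### 4.2 General Sensitivity Models and Tables of Fixed Size

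A general sensitivity model is a nonempty compact set $\mathcal P$ of probability vectors in $\mathbb R^I$ with positive entries. Each subject has an unknown $p_s\in\mathcal P$, and
$$
\mathbb P_{\mathbf p}(\mathbf Z=\mathbf z)\ \propto\ \prod_sp_{s,z_s},\qquad \mathbf z\in\mathcal Z.
$$
Baseline odds shared by all subjects cancel from this expression. We call $\mathcal P$ *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with rational coefficients.

**Theorem 4 (Classification of Sensitivity Models).** Fix a semialgebraic model $\mathcal P$, an integer $J\ge3$ and a rational $\alpha\in(0,1)$. Given the margins and a list $R$ of $I\times J$ tables, consider the problem of deciding whether
$$
\max_{\mathbf p\in\mathcal P^N}\mathbb P_{\mathbf p}\{(N_{ij})\in R\}>\alpha .
$$
This takes polynomial time if the convex hull of $\mathcal P$ is a polytope. Otherwise it is NP-hard.

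The proof is in Appendix D. The number of tables is polynomial in $N$, and the probability at a given $\mathbf p$ is easy to evaluate. The difficulty lies entirely in finding the confounder.

The dose model with rational $\Gamma$ and rational doses is semialgebraic. With two distinct doses it is a line segment. If $\phi_i<\phi_j<\phi_k$, strict convexity gives
$$
(\phi_k-\phi_j)e^{\gamma\phi_i(u-u_0)}+(\phi_j-\phi_i)e^{\gamma\phi_k(u-u_0)}\ge(\phi_k-\phi_i)e^{\gamma\phi_j(u-u_0)},
$$
with equality only at $u=u_0$. Every point of the model is then extreme, so exact inference is NP-hard.

## 5 Discussion and Summary

Passing from two doses to three replaces a binary worst case by one with about $N^{1/4}$ values. Adding more doses, even a continuum, does not change this order. For fixed tables, Theorem 4 identifies the curvature of the model as the obstacle to exact inference. For example, the constraints $1\le p_{i+1}/p_i\le\Gamma^{\phi_{i+1}-\phi_i}$ define a polytope containing the dose model, so this weaker assumption is tractable.

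The results have limits. The constants are not optimized, and Theorem 1 is not offered as a practical algorithm. The hardness in Theorem 4 involves exponentially small differences from $\alpha$, and does not exclude efficient approximation for fixed tables. Theorem 3 involves a large gap, but it requires a growing $J$ and a statistic that combines several ordinal tests. We have not determined the complexity of the exact worst-case $p$-value for a single ordinal statistic.

# Supplementary Material

## Appendix A. Proof of Theorem 1

In this appendix, constants depend only on $\Gamma$, and $N\ge2$.

### A.1 A Covariance Bound

Caputo (2008) proved a spectral gap inequality for weakly biased permutations. We need a related bound for every $\Gamma$, and prove it by coupling.

**Lemma 1.** If $a\ne b$ and $|F|,|G|\le1$, then $|\operatorname{Cov}_{\mathbf u}\{F(Z_a),G(Z_b)\}|\le C/N$. Consequently, for any set $W$ of subjects and functions $|F_s|\le1$,
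$$
\operatorname{Var}_{\mathbf u}\Big\{\sum_{s\in W}F_s(Z_s)\Big\}\le C|W|.
$$

*Proof.* Represent level $i$ by $N_{i\cdot}$ labelled *slots*. Model (1) is a random matching of subjects to slots, weighted by the product of the factors $e^{\gamma\phi_iu_s}$. Conditioning on some matched pairs leaves a smaller problem of the same kind. Exchanging two partners changes the weight by a factor of at most $\Gamma$. Hence, in a problem with $M$ subjects, any given subject and slot are matched with probability between $1/(\Gamma M)$ and $\Gamma/M$.

Condition on subject $a$ receiving one slot, or on its receiving another. The two remaining problems are identical except that each has one private element, initially a slot. In each problem, draw the partner of the private element. The two draws range over the same set, so they can be coupled to agree with probability at least $1/\Gamma$.

If the draws agree, the remaining problems coincide, and we complete the two matchings identically. If they disagree, each remaining problem again has one private element, now on the opposite side, and we repeat.

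Subject $b$ receives the same slot in both matchings unless it is drawn at some stage. That event has probability at most
$$
\sum_{t=0}^{N-2}\Big(1-\frac1\Gamma\Big)^t\frac{2\Gamma}{N-1-t}\le\frac{2\Gamma}{N-1}\sum_{t\ge0}(t+1)\Big(1-\frac1\Gamma\Big)^t=\frac{2\Gamma^3}{N-1}.
$$
Thus the conditional laws of $Z_b$ given $Z_a$ differ by at most $C/N$ in total variation. Both claims follow. ∎

### A.2 The Gradient of a Monotone Test

Fix a monotone $T$, and let $R=\{T\ge T_{\rm obs}\}$. Put
$$
X=\mathbf 1_R-\mathbb P_{\mathbf u}(R),\qquad g_s=\mathbb E_{\mathbf u}[X\phi(Z_s)],\qquad d_s=\min(s,N+1-s).
$$
Then $\partial\mathbb P_{\mathbf u}(R)/\partial u_s=\gamma g_s$. Since the margins are fixed, $\sum_sg_s=0$.

**Lemma 2.** For every $\mathbf u$,
$$
|g_s|\le\frac C{\sqrt{d_s}},\qquad g_{s+1}-g_s\ge-\frac{C|u_{s+1}-u_s|}{\sqrt{d_s}}.
$$

*Proof.* Fix a subject $a$. For $k\ne a$, let $L_k(i)=\exp\{\gamma\phi_i(u_a-u_k)\}$. The product $\mathbb P_{\mathbf u}(\mathbf z)L_k(z_k)$ is unchanged when $z_a$ and $z_k$ are exchanged.

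Let $f$ be nondecreasing with values in $[0,1]$. Let $Y\ge0$ be a constant, or a function of one coordinate $Z_b$ with $b\notin\{a,k\}$. Pairing each assignment with its exchange, and using the monotonicity of $X$, gives
$$
\mathbb E\big[XY L_k(Z_k)\{f(Z_k)-f(Z_a)\}\big]\ge0\qquad(k>a). \tag{3}
$$
The reverse inequality holds for $k<a$.

Suppose $d_a\ge4$, and average (3) over all $k>a$ other than $b$. There are at least $d_a/2$ of them. Write $A$ and $B$ for the averages of $L_k(Z_k)f(Z_k)$ and $L_k(Z_k)$. Then
$$
\mathbb E[XYf(Z_a)B]\le\mathbb E[XYA].
$$
By Lemma 1, $A$ and $B$ have standard deviations at most $C/\sqrt{d_a}$. Also $0\le\mathbb EA\le\mathbb EB$ and $\mathbb EB\ge1/\Gamma$. Replacing $A$ and $B$ by their means bounds $\mathbb E[XYf(Z_a)]$ from above, and averaging over $k<a$ bounds it from below. The result is
$$
|\mathbb E[XYf(Z_a)]|\le|\mathbb E[XY]|+C\|Y\|_\infty/\sqrt{d_a}. \tag{4}
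$$
For $d_a<4$, (4) holds after enlarging $C$. Taking $Y=1$ and $f=\phi$ proves the first claim.

For the second claim, use (3) with $a=s$, $k=s+1$, $Y=1$ and $f=\phi$. We can write $L_{s+1}=1\pm|u_{s+1}-u_s|h$, where $h$ is nonnegative, nondecreasing and at most $\gamma\Gamma$. Therefore
$$
g_{s+1}-g_s\ge-|u_{s+1}-u_s|\Big(\big|\mathbb E[Xh(Z_{s+1})\phi(Z_{s+1})]\big|+\big|\mathbb E[Xh(Z_{s+1})\phi(Z_s)]\big|\Big).
$$
By (4) with $Y=1$, the first expectation and $\mathbb E[Xh(Z_{s+1})]$ are both $O(d_s^{-1/2})$. By (4) with $Y=h(Z_{s+1})$, so is the second expectation. ∎

### A.3 Monotone Tests Respond Only to Partial Sums

Let $\bar u$ be the mean of $\mathbf u$. For $0\le s\le N$, define
$$
V_{\mathbf u}(s)=\sum_{t\le s}(u_t-\bar u),\qquad \kappa_s=\min(s,N-s)^{3/4}N^{-1/4}.
$$

**Lemma 3.** If $\mathbf u,\mathbf u'$ are sorted and $|V_{\mathbf u}(s)-V_{\mathbf u'}(s)|\le\eta\kappa_s$ for all $s$, then $|\mathbb P_{\mathbf u}(R)-\mathbb P_{\mathbf u'}(R)|\le C\eta$.

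*Proof.* Every point $\tilde{\mathbf u}$ of the segment from $\mathbf u$ to $\mathbf u'$ is sorted. By $\sum_s g_s=0$ and summation by parts, the derivative of the probability along the segment is
$$
\gamma\sum_s(u_s'-u_s)g_s=-\gamma\sum_{s<N}\{V_{\mathbf u'}(s)-V_{\mathbf u}(s)\}(g_{s+1}-g_s),
$$
with $g$ evaluated at $\tilde{\mathbf u}$. It is enough to show that $\sum_s\kappa_s|g_{s+1}-g_s|\le C$.

Use $|x|=x+2\max(-x,0)$, Lemma 2 and a second summation by parts:
$$
\sum_{s<N}\kappa_s|g_{s+1}-g_s|\le\sum_{s=1}^N|\kappa_s-\kappa_{s-1}||g_s|+C\sum_{s<N}\frac{\kappa_s}{\sqrt{d_s}}(\tilde u_{s+1}-\tilde u_s).
$$
Since $|\kappa_s-\kappa_{s-1}|\le(Nd_s)^{-1/4}$, the first sum is at most $CN^{-1/4}\sum_sd_s^{-3/4}\le C$. Since $\kappa_s\le\sqrt{d_s}$, the second sum is at most $1$. ∎

### A.4 Construction of the Candidate Set

We use the theorem of Bronshtein (1976): for $0<\delta<1$, the convex $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$ can be covered by $\exp(C\delta^{-1/2})$ sets of diameter at most $\delta$ in the supremum norm.

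For sorted $\mathbf u$, the linear interpolation of $V_{\mathbf u}$ is convex and $1$-Lipschitz, and vanishes at $0$ and $N$. Cut $[1,N-1]$ at the points $2^k$ and $N-2^k$ with $2^k\le N/2$. Give a resulting interval the index $k$ if its distance from $\{0,N\}$ is $2^k$. At most two intervals have index $k$. On each of them,

- the length and $|V_{\mathbf u}|$ are at most $\ell_k=2^{k+1}$;
- $\eta\kappa_s\ge\delta_k\ell_k$, where $\delta_k=\eta(2^kN)^{-1/4}/2$.

Summing a geometric series gives
$$
\sum_k\delta_k^{-1/2}\le CN^{1/4}/\sqrt\eta. \tag{5}
$$

Apply Bronshtein's theorem on each interval after rescaling, and intersect the covers. Choose one sorted vector from each nonempty intersection. By (5) there are at most $\exp(CN^{1/4}/\sqrt\eta)$ chosen vectors. Every sorted vector satisfies the hypothesis of Lemma 3 with one of them.

We next reduce the number of values of a chosen vector. For an interval $[a,b]$ of index $k$, divide the subjects $a+1,\dots,b$ into at most $C\delta_k^{-1/2}$ consecutive blocks. We can arrange that each block is a single subject, or has length at most $\sqrt{\delta_k}\,\ell_k$ and a range of $u$ at most $\sqrt{\delta_k}$. Replace $\mathbf u$ by its average on each block, leaving $u_1$ and $u_N$ unchanged.

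The new vector is sorted. Its partial sums are unchanged at the ends of the blocks, and move by at most $\delta_k\ell_k\le\eta\kappa_s$ inside them. By (5) it takes at most $CN^{1/4}/\sqrt\eta$ values.

Let $\mathcal U$ consist of these averaged vectors, with $\eta$ a sufficiently small multiple of $\varepsilon$. Sorting, followed by two applications of Lemma 3, proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

In this appendix and the next, constants may depend on the quantities fixed in Condition 1.

### B.1 The Mean of an Ordinal Statistic

Let $m_i=N_{i\cdot}/N$. For $\xi\in\mathbb R^I$ with $\xi_1=0$, define
$$
p_i(\xi,y)=\frac{e^{\xi_i+\gamma\phi_iy}}{\sum_ke^{\xi_k+\gamma\phi_ky}},\qquad \mu(\xi,y)=\sum_i\phi_ip_i(\xi,y).
$$
The function $N^{-1}\sum_s\log\sum_ie^{\xi_i+\gamma\phi_iu_s}-m^\top\xi$ is strictly convex and coercive. Its minimizer $\xi(\mathbf u)$ is the unique solution of the matrix scaling equation $N^{-1}\sum_sp(\xi,u_s)=m$.

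This equation implies $|\xi_i(\mathbf u)-\log(m_i/m_1)|\le\gamma$. The Hessian is uniformly positive definite on bounded sets. Hence, for $\xi$ in any fixed bounded set,
$$
|\xi-\xi(\mathbf u)|\le C\Big|N^{-1}\sum_sp(\xi,u_s)-m\Big|. \tag{6}
$$

**Lemma 4.** Uniformly in $\mathbf u$ and $s$, we have $\mathbb E_{\mathbf u}\phi(Z_s)=\mu(\xi(\mathbf u),u_s)+O(1/N)$.

*Proof.* Let $q_s(i)=\mathbb P_{\mathbf u}(Z_s=i)$, which is at least $m_0/\Gamma$. For $s\ne1$, exchanging two treatments gives
$$
\mathbb P_{\mathbf u}(Z_s=i,Z_1=1)=e^{\gamma(\phi_i-\phi_1)(u_s-u_1)}\,\mathbb P_{\mathbf u}(Z_s=1,Z_1=i).
$$
By Lemma 1, both joint probabilities factor up to $O(1/N)$. Choose $\xi$ with $p(\xi,u_1)=q_1$. It follows that $q_s=p(\xi,u_s)+O(1/N)$ for all $s$. The $q_s$ average to $m$, so (6) gives $\xi=\xi(\mathbf u)+O(1/N)$. ∎

From now on we index outcome scores by subjects. For $\|\mathbf v\|_\infty\le3$, set
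$$
T_{\mathbf v}=\sum_sv_s\phi(Z_s),\qquad M(\mathbf u;\mathbf v)=\sum_sv_s\mu(\xi(\mathbf u),u_s),\qquad \Phi(\mathbf v)=\max_{\mathbf u}M(\mathbf u;\mathbf v).
$$
Lemmas 1 and 4 give
$$
\mathbb E_{\mathbf u}T_{\mathbf v}=M(\mathbf u;\mathbf v)+O(1),\qquad \operatorname{Var}_{\mathbf u}T_{\mathbf v}\le CN. \tag{7}
$$
By (6), $M$ is $C$-Lipschitz in each argument for the $\ell_1$ norm. If $\mathbf v$ is nondecreasing, sorting $\mathbf u$ lowers $M$ by at most $O(1)$.

### B.2 The Worst Case Has Many Interior Coordinates

The following lemma is the only step of the proof that uses three distinct doses. Let $v_s^0=s/N$.

**Lemma 5.** There is $c_0>0$ with the following property for large $N$. If $\|\mathbf v-\mathbf v^0\|_\infty\le c_0$ and $M(\mathbf u;\mathbf v)\ge\Phi(\mathbf v)-c_0N$, then at least $c_0N$ coordinates of $\mathbf u$ lie in $[c_0,1-c_0]$.

*Proof.* If the conclusion fails, $\mathbf u$ is within $2c_0N$ of a binary vector in $\ell_1$. By the Lipschitz bounds, it therefore suffices to prove
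$$
\Phi(\mathbf v^0)\ge\max_{\mathbf u\in\{0,1\}^N}M(\mathbf u;\mathbf v^0)+cN. \tag{8}
$$

*Step 1. Passing to the unit interval.* For a step function $u:[0,1]\to[0,1]$, define $\xi(u)$ by $\int_0^1p(\xi,u(x))\,dx=m$, and put
$$
\mathcal M(u)=\int_0^1x\,\mu(\xi(u),u(x))\,dx.
$$
Let $u^t=\mathbf 1_{(t,1]}$. We will show that some nondecreasing function with values in $\{0,\tfrac12,1\}$ has a larger value of $\mathcal M$ than every $u^t$.

The difference between these two maxima is continuous in $m$, by the integral form of (6). Once it is known to be positive, compactness bounds it below uniformly over $m_i\ge m_0$. Discretizing these functions changes $N\mathcal M$ by $O(1)$, and binary vectors may be sorted at a cost of $O(1)$. So (8) will follow.

*Step 2. The best threshold.* With $\xi=\xi(u^t)$,
$$
\mathcal M(u^t)=\tfrac12\sum_im_i\phi_i+\tfrac12t(1-t)\{\mu(\xi,1)-\mu(\xi,0)\}.
$$
The term in braces is positive, so the maximum is attained at some $t\in(0,1)$. Fix this $t$ and its $\xi$, and write $p^y=p(\xi,y)$.

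Put $\pi_i=(1-t)p_i^1/m_i$, so that $1-\pi_i=tp_i^0/m_i$. The odds $\pi_i/(1-\pi_i)$ are proportional to $e^{\gamma\phi_i}$. Thus $\pi_i=\pi(\phi_i)$ for a strictly increasing logistic function $\pi$.

Subtracting a constant from the doses leaves $p$ unchanged and shifts $\mathcal M$ by a constant. Within this proof we may therefore assume
$$
\sum_im_i\pi_i(1-\pi_i)\phi_i=0. \tag{9}
$$

*Step 3. A first variation.* Set $\lambda_i=(t+\pi_i)\phi_i/2$ and
$$
\mathcal L(\xi',u)=\int_0^1\sum_i(x\phi_i-\lambda_i)\,p_i(\xi',u(x))\,dx.
$$
Then $\mathcal M(u)=\lambda^\top m+\mathcal L(\xi(u),u)$ for every $u$.

The averages of $x\phi_i-\lambda_i$ over $[0,t]$ and $[t,1]$ are $-\pi_i\phi_i/2$ and $(1-\pi_i)\phi_i/2$. By (9), these have mean zero under $p^0$ and $p^1$, respectively. Consequently,
$$
\frac{\partial\mathcal L}{\partial\xi_i'}(\xi,u^t)=-\tfrac12tp_i^0\pi_i\phi_i+\tfrac12(1-t)p_i^1(1-\pi_i)\phi_i=0.
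$$

Now change $u^t$ from $y_0\in\{0,1\}$ to $y$ on an interval of length $\delta$ with an endpoint at $t$. This moves $\xi(u)$ by $O(\delta)$. By the stationarity just proved, $\mathcal M$ changes by
$$
\delta\{F(y)-F(y_0)\}+O(\delta^2),\qquad\text{where}\quad F(y)=\tfrac12\sum_ip_i^y(t-\pi_i)\phi_i. \tag{10}
$$
The optimal threshold can be moved in either direction, so $F(0)=F(1)$. Moreover, by (9) and because $1/\pi$ is strictly decreasing,
$$
F(0)=\tfrac12\sum_im_i\pi_i(1-\pi_i)\,\frac{\phi_i}{\pi_i}<0.
$$

*Step 4. An interior value is better.* Let $H(z)=\{t-\pi(z)\}z/2-F(0)$, so that
$$
F(y)-F(0)=\sum_ip_i^yH(\phi_i).
$$
The function $\{t-\pi(z)\}z$ is nonnegative between its two zeros, which may coincide. On either side of them it decreases strictly to $-\infty$ as $z$ moves outward. Since $F(0)<0$, the function $H$ has exactly two zeros $z_1<z_2$. It is positive between them and negative outside.

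Choose $A$ and $B$ so that $G(z)=e^{\gamma z/2}-A-Be^{\gamma z}$ vanishes at $z_1$ and $z_2$. By strict concavity of the square root, $G$ has the same signs as $H$. Some dose differs from both $z_1$ and $z_2$, so
$$
\sum_ie^{\xi_i}H(\phi_i)G(\phi_i)>0.
$$
The terms involving $A$ and $B$ vanish, because $\sum_ip_i^yH(\phi_i)=0$ for $y=0$ and $y=1$. What remains is the inequality $F(1/2)>F(0)$. By (10), inserting a short interval with value $1/2$ improves on $u^t$. ∎

### B.3 Balanced Perturbations

Take disjoint intervals $B$ of subjects, called *blocks*, each of length $2\ell$. For numbers $x_B\in[-1,1]$, let $\mathbf h^x$ equal $-x_B$ on the first half of $B$, $x_B$ on its second half, and zero outside the blocks.

**Lemma 6.** Let $\mathbf u$ be sorted, let $\mathbf h=\mathbf h^x$, and suppose that $0<\eta\le1$ and $\mathbf u\pm\eta\mathbf h\in[0,1]^N$. There are numbers $b_s\in[c,C]$, depending on $s$ only through $u_s$, such that
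$$
\mu(\xi(\mathbf u\pm\eta\mathbf h),u_s\pm\eta h_s)-\mu(\xi(\mathbf u),u_s)=\pm\eta b_sh_s+O(\eta\ell/N+\eta^2). \tag{11}
$$
The term $\eta\ell/N$ can be omitted if $\mathbf u$ is constant on every block. Furthermore,
$$
M(\mathbf u+\eta\mathbf h;\mathbf v)+M(\mathbf u-\eta\mathbf h;\mathbf v)\ge2M(\mathbf u;\mathbf v)-C\eta^2N. \tag{12}
$$

*Proof.* The vector $\mathbf h$ sums to zero on each block $B$. Hence $\sum_{s\in B}h_s\,\partial_yp(\xi(\mathbf u),u_s)$ is at most $C\ell$ times the range of $\mathbf u$ on $B$, in norm. These ranges sum to at most one, and they vanish in the constant case.

By (6), $\xi(\mathbf u\pm\eta\mathbf h)-\xi(\mathbf u)$ is therefore of the order of the error term in (11). Taylor's theorem gives (11) with $b_s=\partial_y\mu(\xi(\mathbf u),u_s)$. This is $\gamma$ times the variance of the dose under $p(\xi(\mathbf u),u_s)$, so it lies in $[c,C]$.

Differentiating the scaling equation twice shows that $\eta\mapsto\xi(\mathbf u+\eta\mathbf h)$ has bounded first and second derivatives. The second derivative of $M(\mathbf u+\eta\mathbf h;\mathbf v)$ is therefore $O(N)$, which gives (12). ∎

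### B.4 Proof of Part (ii)

Let $\mathbf u$ take at most $k\le N^{1/4}$ values. We may assume it is sorted. We claim that
$$
\Phi(\mathbf v^0)-M(\mathbf u;\mathbf v^0)\ge cN/k^2. \tag{13}
$$
This is immediate if the left side exceeds $c_0N$. Otherwise Lemma 5 gives an interval of at least $c_0N$ subjects with $u_s\in[c_0,1-c_0]$.

Put $\ell=\lfloor c_0N/(4k)\rfloor$, and fill each constant run in this interval with blocks of length $2\ell$. At most $2\ell k\le c_0N/2$ subjects are left over, so there are at least $c_0N/(4\ell)$ blocks. Take all $x_B=1$. Each block contributes at least $c\ell^2/N$ to $\sum_sv_s^0b_sh_s$. By the constant case of (11),
$$
M(\mathbf u+\eta\mathbf h;\mathbf v^0)-M(\mathbf u;\mathbf v^0)\ge c\eta\ell-C\eta^2N.
$$
Choosing $\eta$ to be a small multiple of $\ell/N$ proves (13).

Given a constant $A$, the right side of (13) exceeds $2A\sqrt N$ whenever $k$ is at most a sufficiently small multiple of $N^{1/4}$. Use the critical value $\Phi(\mathbf v^0)-A\sqrt N$ for $T_{\mathbf v^0}=T/N$. For large $A$, (7) and Chebyshev's inequality give (2). The critical value can be raised to the next attainable value without changing the event. ∎

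### B.5 Proof of Part (i)

Fix a large constant $A$. Let $\ell$ be the least multiple of $N/J$ that is at least $AN^{3/4}$. Form $n=\lfloor N/(2\ell)\rfloor$ consecutive blocks starting at subject 1, and define
$$
\bar v_s=\frac\ell N\Big\lceil\frac s\ell\Big\rceil,\qquad \epsilon=\frac\ell{2N},\qquad \mathbf v^x=\bar{\mathbf v}+\epsilon\mathbf h^x. \tag{14}
$$
For $x\in[-1,1]^n$, the scores $\mathbf v^x$ are nondecreasing and constant on outcome levels. They are within $3\epsilon$ of $\mathbf v^0$. By taking $J_0$ and $N_0$ large, we can make $\epsilon$ as small as needed and ensure $n\ge c\min(J,N^{1/4}/A)$.

Choose an integer $q$ with $q^{c_0/4}\ge4$. A word in $\{1/q,2/q,\dots,1\}^n$ agrees in more than $c_0n/4$ positions with at most $2^nq^{n-c_0n/4}$ words. Greedy selection therefore gives a set $\mathcal X$ of at least $2^n$ words, any two of which agree in at most $c_0n/4$ positions.

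Take distinct $x,x'\in\mathcal X$. Put $\mathbf v=(\mathbf v^x+\mathbf v^{x'})/2$ and $\mathbf h=\mathbf h^{(x-x')/2}$. Choose a sorted $\mathbf u$ with $M(\mathbf u;\mathbf v)\ge\Phi(\mathbf v)-O(1)$. By Lemma 5, $\mathbf u$ lies in $[c_0,1-c_0]$ on at least $c_0n/2$ whole blocks. Let $\mathbf h'$ be the restriction of $\mathbf h$ to these blocks. On at least $c_0n/4$ of them $|h_s|\ge1/(2q)$, so $\sum_sh_sh_s'\ge cN$.

By (11) and (12), for $0<\eta\le c_0$,
$$
\begin{aligned}
\Phi(\mathbf v^x)+\Phi(\mathbf v^{x'})&\ge M(\mathbf u+\eta\mathbf h';\mathbf v+\epsilon\mathbf h)+M(\mathbf u-\eta\mathbf h';\mathbf v-\epsilon\mathbf h)\\
&\ge2\Phi(\mathbf v)+c\epsilon\eta N-C(\eta^2+\epsilon^2\eta)N-O(1).
\end{aligned}
$$
Take $\eta$ to be a small multiple of $\epsilon$. Since $\epsilon^2N\ge A^2\sqrt N/4$, we obtain
$$
\Phi(\mathbf v^x)+\Phi(\mathbf v^{x'})>2\Phi(\mathbf v)+2\Delta,\qquad \Delta=c_1A^2\sqrt N, \tag{15}
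$$
where $c_1>0$ does not depend on $A$.

Say that a confounder $\mathbf u$ *serves* $x$ if $M(\mathbf u;\mathbf v^x)\ge\Phi(\mathbf v^x)-\Delta$. Since $M$ is linear in the scores, (15) shows that no confounder serves two members of $\mathcal X$. If $|\mathcal U|<2^n$, some $x$ is therefore served by no member of $\mathcal U$. Use $T_{\mathbf v^x}$ with the critical value $\Phi(\mathbf v^x)-\Delta/2$. For large $A$, (7) and Chebyshev's inequality give (2). ∎

## Appendix C. Proof of Theorem 3

### C.1 The Algorithm in Part (ii)

Since $|g_s|\le1$, rounding the coordinates of a confounder down to a grid of mesh at most $\varepsilon/(\gamma N)$ changes a probability by at most $\varepsilon$. By Theorem 1, it suffices to examine the sorted grid vectors with at most $CN^{1/4}/\sqrt\varepsilon$ values. For fixed $\varepsilon$ there are $\exp\{O(N^{1/4}\log N)\}$ of them.

For fixed $I$, dynamic programming over the remaining treatment margins samples from (1) in polynomial time, with negligible numerical error. By Hoeffding's inequality, polynomially many samples per vector estimate all the probabilities within $\varepsilon$, with high probability. Take $\varepsilon=\beta/4$.

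### C.2 A Construction for Both Lower Bounds

Let $n'$ be large. Put $n=\lceil(n'+2)/c_0\rceil$ and $N=2n\ell$, where $\ell$ will be polynomial in $n$. Take $2n$ outcome levels of size $\ell$, and treatment margins within one of $N/I$. Use the blocks and the scores $\bar{\mathbf v}$ of (14), so that $\epsilon=1/(4n)$.

*Finding a near-maximizer of the mean.* We can compute in polynomial time a sorted $\mathbf u^*$ with $M(\mathbf u^*;\bar{\mathbf v})\ge\Phi(\bar{\mathbf v})-O(1)$. Restrict $\xi$, within its bounded range, and each $u_s$ to grids of mesh $1/N$. Round $p(\xi,u_s)$ and $\bar v_s\mu(\xi,u_s)$ to multiples of $1/N$. For each $\xi$, use dynamic programming to maximize the rounded objective, subject to the rounded sum $\sum_sp(\xi,u_s)$ being within a suitable constant of $Nm$.

The rounding of a true maximizer is feasible and loses $O(1)$. By (6), the objective at every feasible point is $M(\mathbf u;\bar{\mathbf v})+O(1)$. Sorting the best solution gives $\mathbf u^*$.

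*The statistic.* By Lemma 5, there are $n'$ blocks on which $\mathbf u^*$ lies in $[c_0,1-c_0]$. For each of them, let $h_s$ be $-1$ on the first half and $1$ on the second, and define
$$
Y_B=\sum_{s\in B}h_s\{\phi(Z_s)-\mu(\xi(\mathbf u^*),u_s^*)\}.
$$
For a function $F$ that is $1$-Lipschitz in $\ell_1$, put
$$
T=T_{\bar{\mathbf v}}-M(\mathbf u^*;\bar{\mathbf v})+\epsilon F(Y),\qquad T_{\rm obs}=A\sqrt N,
$$
where $A$ is a large constant. The centering constants and $T_{\rm obs}$ may be rounded to integers.

This statistic is monotone. Consider an exchange as in Definition 1 between different outcome levels, with dose difference $d\ge0$. It raises $T_{\bar{\mathbf v}}$ by at least $2\epsilon d$ and changes $Y$ by at most $2d$ in $\ell_1$.

*Two estimates.* If $F\le0$ everywhere, (7) gives $\overline p\le C/A^2$, which is less than $\beta$ for large $A$.

Next take $\sigma\in\{-1,1\}^{n'}$ and $0<\eta\le\epsilon$ with $\eta\ell$ large. Set $\mathbf u^\sigma=\mathbf u^*+\eta\mathbf h^\sigma$. By (12) and the near-optimality of $\mathbf u^*$,
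$$
M(\mathbf u^\sigma;\bar{\mathbf v})\ge M(\mathbf u^*;\bar{\mathbf v})-C\eta^2N-O(1).
$$
By (11) and Lemma 4, $\sigma_B\mathbb E_{\mathbf u^\sigma}Y_B\ge2\tau$, where $\tau=c_2\eta\ell$ for a constant $c_2>0$. By Lemma 1, $\operatorname{Var}Y_B\le C\ell$. Thus, with $\mathbb P_{\mathbf u^\sigma}$-probability at least $1-C/A^2-CN/\tau^2$,
$$
\sigma_BY_B\ge\tau\ \text{ for all }B,\qquad T\ge\epsilon F(Y)-C\eta^2N-A\sqrt N. \tag{16}
$$

### C.3 Proof of Part (i)

Given a 3-SAT formula with $n'$ variables, assign one block to each variable. Represent its two literals by $Y_B$ and $-Y_B$. Let $F$ be the minimum, over clauses, of the largest literal in the clause. Each $T_{\bar{\mathbf v}}\pm\epsilon Y_B$ is an ordinal statistic minus a constant, so $T$ has the stated form.

If the formula is unsatisfiable, the assignment given by the signs of $Y$ violates some clause. Hence $F\le0$ everywhere, and $\overline p<\beta$.

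If $\sigma$ satisfies the formula, then $F(Y)\ge\tau$ on the event (16). Take $\ell=n^8$ and let $\eta$ be a small multiple of $n^{-2}$. Then $\epsilon\tau-C\eta^2N\ge cn^5$, whereas $\sqrt N=O(n^{9/2})$ and $N/\tau^2\to0$. Hence $\overline p>1-\beta$ for large $A$ and $n$. ∎

### C.4 Proof of Part (iii)

There are binary codes of constant rate that can be encoded, and decoded from a constant fraction $\delta>0$ of errors, in polynomial time (Justesen, 1972). Encode truth assignments by codewords in $\{-1,1\}^{n'}$, with $n'$ proportional to the number of variables. Let $F(Y)$ be the maximum of zero and the quantities
$$
\delta n'\tau-\sum_B\max(\tau-\sigma_BY_B,0),
$$
where $\sigma$ ranges over the codewords of satisfying assignments.

This function is $1$-Lipschitz in $\ell_1$. A positive term forces its codeword to disagree with the signs of $Y$ in fewer than $\delta n'$ positions. So $F$ can be evaluated in polynomial time by decoding those signs and checking the formula.

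If the formula is unsatisfiable, then $F=0$ and $\overline p<\beta$. Otherwise, for a satisfying codeword $\sigma$, we have $F(Y)=\delta n'\tau$ on the event (16). Let $\eta$ be a small multiple of $1/n$. Both $\epsilon F(Y)-C\eta^2N$ and $\tau$ are then at least $cN/n^2$.

Choose $\ell=A'n^3$ for a large integer constant $A'$. Then $N/n^2=\sqrt{2A'N}$, and (16) gives $\overline p>1-\beta$. Since $N=O(n^4)$, an approximation algorithm with running time $\exp\{o(N^{1/4})\}$ would contradict the hypothesis. ∎

## Appendix D. Proof of Theorem 4

Notation in this appendix is local. Constants may depend on $\mathcal P$, $J$ and $\alpha$.

The rejection probability is a ratio of functions that are linear in each $p_s$. Its maximum is therefore unchanged if $\mathcal P$ is replaced by its convex hull, and it is attained at extreme points. The convex hull is again compact and semialgebraic, so we assume that $\mathcal P$ is convex.

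If $\mathcal P$ is a polytope with $V$ vertices, we follow the counting argument of Chiu and Kang. Only the number of subjects at each vertex in each outcome level matters, which leaves at most $(N+1)^{VJ}$ candidates. Each is evaluated by dynamic programming in a fixed real number field. This takes polynomial time.

Now suppose that $\mathcal P$ is not a polytope. We reduce from the problem of deciding whether a graph on $\{0,\dots,k\}$ has a clique of size $\kappa$, where $2\le\kappa\le k+1$. Put $n=2k$.

### D.1 Quadratic Forms on Real-Rooted Polynomials

Let $\mathcal F$ be the set of forms
$$
f(x,y)=\prod_{s=1}^n(a_sx-b_sy)=\sum_jf_jx^jy^{n-j},\qquad a_s,b_s\in\mathbb R,\quad a_s^2+b_s^2=1.
$$
Write $\|\cdot\|$ for the $\ell_1$ norm of a vector or of the coefficients of a form. The Mahler measure is multiplicative and is at most this norm. Hence $2^{-k}\le\|f\|\le2^k$ on $\mathcal F$.

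**Lemma 7.** One can compute in polynomial time a rational quadratic form $Q$ such that $\max_{\mathcal F}Q\ge2$ if the clique exists, and $\max_{\mathcal F}Q\le-2$ otherwise.

*Proof.* Let $A$ be the adjacency matrix, let $\lambda=1/(2\kappa^2)$, and put
$$
q(w)=w^\top Aw-\Big(1-\frac1{\kappa-1/2}\Big)\Big(\sum_jw_j\Big)^2.
$$
Motzkin and Straus (1965) showed that the maximum of $w^\top Aw$ on the probability simplex is $1-1/\omega$, where $\omega$ is the clique number. If the clique exists, then $q\ge\lambda$ somewhere on the simplex. Otherwise $q(w)\le-\lambda\|w\|^2$ whenever $w\ge0$ or $w\le0$. In either case,
$$
|q(w)-q(w')|\le\|w-w'\|\,(\|w\|+\|w'\|). \tag{17}
$$
Define
$$
\delta=\frac{\lambda}{8(k+1)},\qquad \theta=\frac\delta4,\qquad \Theta=\theta^{-k^2},\qquad \rho=\frac{\lambda}{80k\,8^k\Theta}.
$$
With $w_j(f)=(-1)^j\theta^{-j^2}f_{2j}$, let
$$
Q_0(f)=q(w(f))-k(4^k\Theta^2+1)\rho^{-2n}\sum_jf_{2j+1}^2.
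$$

*Case 1. The clique exists.* Mixing with the uniform vector, with weight $\lambda/8$, gives a probability vector with all $w_j\ge\delta$ and $q(w)\ge\lambda/2$. Consider $g(z)=\sum_j(-1)^jw_j\theta^{j^2}z^j$. At $z=\theta^{-2l}$, the term $j=l$ outweighs all the others together, because $2\theta/(1-\theta)<\delta$. So $g$ alternates in sign at $k+1$ positive points and has $k$ positive roots. This is the classical dominant-term criterion; see Hutchinson (1923).

The form $y^ng(x^2/y^2)$ thus has real linear factors, and its norm is at most one. It equals $af$ for some $f\in\mathcal F$ and $|a|\le2^k$. Hence $Q_0(f)\ge\lambda4^{-k}/2$.

*Case 2. The clique does not exist.* Write $f=E+O$, separating the even and odd powers of $x$. If $\|O\|>\rho^n$, the penalty term gives $Q_0(f)\le-1$.

Suppose instead that $\|O\|\le\rho^n$. Then $\|E\|\ge2^{-k-1}$. Over the complex numbers we can write
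$$
E=a\prod_{l=1}^k(\alpha_l^2x^2-\beta_l^2y^2),\qquad |\alpha_l|^2+|\beta_l|^2=1.
$$
The Mahler measure gives $|a|\le2^k\|E\|\le4^k$.

Since $E(\beta_l,\alpha_l)=0$, we have $|f(\beta_l,\alpha_l)|\le\rho^n$. So $|a_s\beta_l-b_s\alpha_l|\le\rho$ for some $s$. This means that $(\alpha_l,\beta_l)$ is within Euclidean distance $\rho$ of $\zeta(a_s,b_s)$ for some complex $|\zeta|\le1$. The $l$th factor of $E$ is then within $2\rho$ of $\zeta^2(a_s^2x^2-b_s^2y^2)$, and both have norm at most one.

It follows that $E$ is within $2k\rho4^k$ of a complex multiple of a real even form whose coefficients alternate weakly in sign. Since $E$ is real, we may take the multiple to be real. Thus $w(f)$ is within
$$
2k\rho4^k\Theta=\lambda2^{-k-1}/20\le\lambda\|w(f)\|/20
$$
of a vector whose entries have one sign. By (17), $Q_0(f)\le-\lambda\|w(f)\|^2/2\le-\lambda4^{-k}/8$.

In both cases $Q=16\cdot4^kQ_0/\lambda$ has the required property. ∎

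### D.2 Every Non-Polytope Can Be Rescaled to a Disc

Let $\mathcal D=\{X\in\mathbb R^3:X_0+X_2=1,\ X_1^2\le X_0X_2\}$. Its extreme points are $(a^2,ab,b^2)$ with $a^2+b^2=1$. The next lemma is a quantitative use of projective rescaling at a curved boundary point, an idea that goes back to Benzécri (1960).

**Lemma 8.** For small $\epsilon=2^{-b}$, one can compute in time polynomial in $b$ a rational linear map $\Lambda:\mathbb R^I\to\mathbb R^3$ with two properties. First, every $p\in\mathcal P$ satisfies $\Lambda p=\tau\{X+O(\epsilon)\}$ for some $\tau\ge1$ and $X\in\mathcal D$. Second, every extreme point $X$ of $\mathcal D$ occurs in such a representation.

*Proof.* The support function $S(y)=\max_{p\in\mathcal P}y^\top p$ is semialgebraic. It is therefore smooth on a dense open set with finitely many components (Bochnak, Coste and Roy, 1998). If its Hessian vanished on that set, its gradient would take finitely many values there, and $\mathcal P$ would be their convex hull.

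Hence there are rational $y_0,y_1$ such that $S$ is smooth near $y_0$ and $\psi(t)=S(y_0+ty_1)$ has $\psi''(0)>0$. Define
$$
h_1(p)=\frac{y_1^\top p-\psi'(0)}{\sqrt{2\psi''(0)}},\qquad h_2(p)=\psi(0)-y_0^\top p\ge0.
$$
Since $\sum_ip_i=1$, these can be written as linear forms with fixed algebraic coefficients.

Put $x=t\sqrt{\psi''(0)/2}$. The inequality $(y_0+ty_1)^\top p\le\psi(t)$ gives
$$
2xh_1(p)-h_2(p)\le x^2+C|x|^3.
$$
This holds for small $x$, and for all $x$ after enlarging $C$. Taking $x=\pm\sqrt{h_2(p)}$, or letting $x\to0$ if $h_2(p)=0$, yields
$$
|h_1(p)|\le\sqrt{h_2(p)}+Ch_2(p). \tag{18}
$$
At the point $p=\nabla S(y_0+ty_1)$ of $\mathcal P$, Taylor's theorem gives
$$
h_1=x+O(x^2),\qquad h_2=x^2+O(|x|^3). \tag{19}
$$

Let $\eta=\epsilon^4$ and $\Lambda p=(\sum_ip_i,\ h_1(p)/\eta,\ h_2(p)/\eta^2)$. The first property follows from (18), with $\tau=1+h_2/\eta^2$. If $|b/a|\le1/\epsilon$, then (19) at $x=\eta b/a$ gives $\Lambda p=(1,b/a,b^2/a^2)+O(\epsilon)$. Every unit vector $(a,b)$ is within $O(\epsilon)$ of one of these, which gives the second property. Rounding the coefficients of $\Lambda$ to accuracy $\epsilon$ preserves both. ∎

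Let $\mathcal Q$ be the linear functional that sends $x^jx'^l$ to the matrix entry $Q_{jl}$, and define
$$
\widetilde Q(X^1,\dots,X^n)=\mathcal Q\Big[\prod_s\{X_0^sxx'-X_1^s(x+x')+X_2^s\}\Big].
$$
This is symmetric and multilinear. It equals $Q(f)$ when $X^s=(a_s^2,a_sb_s,b_s^2)$, so its maximum on $\mathcal D^n$ is $\max_{\mathcal F}Q$. Its Lipschitz constant near $\mathcal D^n$ is $2^{\mathrm{poly}(n)}$.

Apply Lemma 8 with a small enough $\epsilon=2^{-\mathrm{poly}(n)}$, and put $\Psi(p_1,\dots,p_n)=\widetilde Q(\Lambda p_1,\dots,\Lambda p_n)$. Then
$$
\max_{\mathcal P^n}\Psi\ge1\ \text{ if the clique exists},\qquad \max_{\mathcal P^n}\Psi\le-1\ \text{ otherwise}. \tag{20}
$$
The coefficient of $\prod_sp_{s,z_s}$ in $\Psi$ depends only on the vector $t$ of treatment counts of $\mathbf z$. Call it $\Psi_t$. It can be computed in polynomial time by evaluating $\Psi$ at coordinate vectors.

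### D.3 Embedding the Form in a Table

It suffices to treat $J=3$. For larger $J$, split the third outcome level and let the test ignore the split. Take outcome margins $(L,n,L)$ and treatment margins within one of $N/I$, where $L$ is a large power of $n$. Call the three groups of subjects *low*, *middle* and *high*.

**Lemma 9.** One can compute in polynomial time a rational function $f$ of the table, with $|f|\le2^{\mathrm{poly}(n)}N^{O(n)}$, such that $\max_{\mathbf p}\mathbb E_{\mathbf p}f\ge1/4$ if the clique exists, and $\max_{\mathbf p}\mathbb E_{\mathbf p}f\le-1/4$ otherwise.

*Proof.* Write $\rho_i(p)=p_i/p_1$. Let $p^+$ and $p^-$ be the points of $\mathcal P$ that maximize and minimize $(\rho_2,\dots,\rho_I)$ lexicographically. Their coordinates are algebraic. Call a configuration *anchored* if every high subject has $p^+$ and every low subject has $p^-$.

*Step 1. A reward.* Let $t$ be the middle column of the table. Let $W(t)$ be the total weight of the assignments of anchored low and high subjects with treatment counts $N_{i\cdot}-t_i$, rescaled so that $\max_tW(t)=1$.

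Changing the treatment of one subject shows that $W(t)/W(t')\le CN$ when $t$ and $t'$ differ by moving one count. Hence $g(t)=\Psi_t/W(t)$ satisfies $|g|\le B$ for some $B=2^{\mathrm{poly}(n)}N^{O(n)}$, and we may take $B\ge1$.

Let $A_t$ be the probability of counts $t$ under independent assignment of the middle subjects. In an anchored configuration,
$$
\mathbb E g=\frac{\Psi}{\sum_tA_tW(t)},
$$
where $\Psi$ is evaluated at the middle subjects. The denominator lies in $(0,1]$. So (20) also holds for $\mathbb Eg$ over anchored configurations.

*Step 2. A penalty for leaving the anchors.* For $i\ge2$, put $\Omega_i=\rho_i(p^+)/\rho_i(p^-)$ and
$$
D_i(p,q)=\Omega_i-\frac{\rho_i(p)}{\rho_i(q)},\qquad U_i=\Omega_iN_{13}N_{i1}-N_{i3}N_{11}.
$$
Exchanging two treatments shows that
$$
\mathbb EU_i=\sum_{a\text{ high},\ b\text{ low}}c_{abi}\,D_i(p_a,p_b),\qquad c_{abi}=\mathbb P(Z_a=1,Z_b=i).
$$
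The matching argument in Lemma 1 applies to $\mathcal P$, whose odds ratios are bounded. It gives $c_{abi}\in[c_1,1]$ for a constant $c_1>0$.

Let $\mathcal S_i\subset\mathcal P^2$ be the set on which $D_2=\dots=D_i=0$, with $\mathcal S_1=\mathcal P^2$. By the choice of anchors, $D_i\ge0$ on $\mathcal S_{i-1}$, and $\mathcal S_I=\{(p^+,p^-)\}$. The Łojasiewicz inequality for continuous semialgebraic functions on a compact set (Bochnak, Coste and Roy, 1998) gives a constant $\nu>0$ with
$$
\operatorname{dist}\{(p,q),\mathcal S_i\}\le C\max_{2\le l\le i}|D_l(p,q)|^\nu. \tag{21}
$$

Choose $\delta=(BN)^{-O(1)}$ small enough for two requirements. First, $N^2\delta\le1/4$. Second, if $|D_i(p_a,p_b)|\le\delta$ for all $a,b,i$, then anchoring the configuration changes $\mathbb Eg$ by at most $1/4$. The second is possible because, by (21), this change is $O(BN\delta^\nu)$.

Let $C_1$ bound all the $|D_i|$. Starting with $\delta_I=\delta$, proceed downward from $i=I$ to $i=2$, setting
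$$
M_i=\Big(B+2+C_1\sum_{l>i}M_l\Big)\Big/(c_1\delta_i).
$$
If $i>2$, use (21) to choose $\delta_{i-1}\le\delta_i$ such that $\max_{l<i}|D_l|\le\delta_{i-1}$ implies $M_iD_i\ge-\delta_i/I$. The number of steps is fixed, so every $M_i$ is at most $(BN)^{O(1)}$.

Consider the contribution $\sum_iM_ic_{abi}D_i$ of one pair $(a,b)$. If $D_i\le\delta_i$ for all $i$, induction from $D_2\ge0$ gives $|D_i|\le\delta_i$ for all $i$, and the contribution is at least $-\delta$. Otherwise, take the first $i$ with $D_i>\delta_i$. The earlier terms total at least $-\delta$, and term $i$ exceeds the absolute sum of the later terms by at least $B+2$. The contribution is then at least $B+1$.

*Step 3. Combining the two.* Let $f=g-\sum_iM_iU_i$. If the clique exists, some anchored configuration has $\mathbb Ef\ge1$.

Suppose the clique does not exist. If some pair is of the second kind, then $\mathbb Ef\le B-(B+1)+1/4$. If no pair is, then $\mathbb Ef\le-1+1/4+1/4$. In either case $\mathbb Ef\le-1/2$. Finally, round the algebraic values of $f$ to accuracy $1/4$. ∎

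### D.4 From a Randomized Test to a Rejection Region

The function $\alpha+\epsilon f$, for small $\epsilon$, is a randomized test. We round it with the one-bit quantization scheme of Güntürk (2003). Güntürk and Li (2022) used such schemes with binomial weights.

**Lemma 10.** Fix $\beta\in(0,1/2)$. Suppose the margins are as in D.3, $r\ge1$ is an integer, and $N\ge Cr^5$. Given a rational function $\psi$ of the table with values in $[\beta,1-\beta]$, one can compute in polynomial time a set $R$ of tables such that $|\mathbb P_{\mathbf p}(R)-\mathbb E_{\mathbf p}\psi|\le2^{-r}$ for all $\mathbf p$.

*Proof.* Let $A$ be a large integer. For $0\le j<r$, put
$$
n_j=1+Aj^2,\qquad d_j=\prod_{l\ne j}\frac{n_l}{n_l-n_j}.
$$
The $d_j$ are the Lagrange weights for evaluation at zero. Hence
$$
1-\sum_jd_jz^{n_j}=(1-z)^rG(z)
$$
for a polynomial $G$. Division by $1-z$ takes partial sums of coefficients, so $\|G\|\le(1+\sum_j|d_j|)(Ar^2)^r$.

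We have $0<d_0\le e^{2/A}$. For $j\ge1$,
$$
|d_j|\le\frac{d_0}{Aj^2}\prod_{1\le l<r,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{d_0}{Aj^2}\cdot\frac{2\,(r-1)!^2}{(r-1-j)!\,(r-1+j)!}\le\frac{2d_0}{Aj^2}.
$$
We can therefore fix $A$ so that $\sum_j|d_j|\le1+2\beta$ for all $r$.

Consider the move that adds one to $N_{11}$ and $N_{23}$ and subtracts one from $N_{13}$ and $N_{21}$. It partitions the tables into lines. Number the tables on each line by $k=0,1,\dots$, set $e_k=0$ for $k<0$, and define
$$
y_k=\psi_k+\sum_jd_je_{k-n_j},\qquad b_k=\mathbf 1\{y_k\ge1/2\},\qquad e_k=y_k-b_k.
$$
By induction, $y_k\in[-1/2,3/2]$ and $|e_k|\le1/2$. Let $R$ consist of the tables with $b_k=1$. Since $\psi_k-b_k=e_k-\sum_jd_je_{k-n_j}$, summation by parts gives, for any distribution $P$ on a line,
$$
|\mathbb E_P(\psi-b)|\le\tfrac32(Ar^2)^r\,\|\Delta^rP\|. \tag{22}
$$
Here $\Delta$ is the first difference, and $P$ is extended by zero.

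To bound the right side, form $\lfloor N/(20I)\rfloor$ disjoint pairs, each consisting of a slot of treatment 1 and a slot of treatment 2. Call a pair *active* if it is matched to one low and one high subject. Reveal the pairs in turn. By the matching argument in Lemma 1, each is active with conditional probability at least $c$. So at least $cN$ pairs are active, except with probability $e^{-cN}$.

Condition on everything except the orientations of the active pairs. The table is then confined to one line. Its position is a constant plus a sum of independent Bernoulli variables with parameters in $[c,1-c]$. Split these variables into $r$ nearly equal groups. Each group sum has a unimodal distribution with maximum at most $C\sqrt{r/N}$, so its first difference has norm at most $C\sqrt{r/N}$. By convolution,
$$
\|\Delta^rP\|\le\big(C\sqrt{r/N}\big)^r.
$$
With (22), the total error is at most $e^{-cN}+(Cr^{5/2}/\sqrt N)^r$. This is at most $2^{-r}$ when $N\ge Cr^5$ with $C$ large. ∎

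To finish, take $f$ from Lemma 9 and let $\beta=\min(\alpha,1-\alpha)/2$. Put $\epsilon=\beta/\max|f|$ and $\psi=\alpha+\epsilon f$. We can choose $r=\mathrm{poly}(n)+O(n\log N)$ with $2^{-r}<\epsilon/4$. If $L$ is a sufficiently large fixed power of $n$, then $N\ge Cr^5$.

The region $R$ from Lemma 10 has worst-case probability greater than $\alpha$ if the clique exists, and less than $\alpha$ otherwise. Every step takes polynomial time, which proves Theorem 4. ∎
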